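# Parametric Field Manifolds: The Optimal Growth Exponent of Decoder Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migliore showed that a decoder reconstructing a regular $d$-dimensional manifold of fields from $L$ latent coordinates has sensitivity of order at least $V^{1/L}$, where $V$ is the metric volume. That bound counts balls, and leaves open which sensitivity can be achieved. We determine the worst-case exponent for all $L\ge 2d+1$: it is $1/(L-d+1)$. Every closed manifold of normalized fields with reach bounded below has a representation of sensitivity $V^{1/(L-d+1)}$, up to logarithmic factors, at any fixed accuracy. For $L\ge4d+1$ the reconstruction can be exact. This improves the exponent $1/(L-d)$ given by the Gromov–Guth embedding theorem. Conversely, some families require sensitivity of order $V^{1/(L-d+1)}$ at every relative error below one. The counting bound therefore has the correct worst-case exponent only for curves.

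## I. Introduction

When a source or a scatterer depends on a few controls, its fields form a manifold $\mathcal E$ of small dimension $d$. Increasing the electrical size increases the volume $V$ of this manifold. Migliore [1, Prop. 1 and Cor. 1], building on covering estimates for Lipschitz widths [2], [3], proved that a representation with $L$ latent coordinates and sufficiently small error $\varepsilon$ has normalized decoder sensitivity

$$\Gamma_{\rm dec}\ \ge\ c\,\varepsilon^{(L-d)/L}\,V^{1/L}.\tag{1}$$

A matching construction is given in [1] only for arcs with $L=1$. In particular, (1) does not say how much stability is gained by adding latent coordinates.

The closest constructions come from the theory of thick embeddings. Kolmogorov and Barzdin [4] embedded bounded-degree graphs with unit clearance. In $\mathbb R^L$ their method gives radius $n^{1/(L-1)}$ for $n$ vertices, which is optimal for expanders; see [5] for recent extensions to other targets. Gromov and Guth [6] obtained radius $n^{1/(L-d)}$, up to logarithms, for bounded-degree $d$-dimensional complexes and $L\ge2d+1$. They also proved that this exponent is optimal among complexes. Manin and Weinberger [7] carried the construction over to smooth manifolds with the same exponent, and Portnoy [8] obtained smaller radii for special manifolds that map to two-dimensional complexes. Lower bounds are tied to large fibers of maps to Euclidean spaces [6], [9]. For Riemannian manifolds, uniform estimates on such fibers in codimension two were proved in [10], [11].

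Our main contribution is a construction, valid for every manifold, that lowers the exponent from $1/(L-d)$ to $1/(L-d+1)$. We then show that this exponent is attained, so that (1) can be raised by a power of $V$ in the worst case whenever $d\ge2$.

The paper is organized as follows. Section II fixes the class of field families, and Section III states and interprets the bounds. Section IV lists what remains open. The proofs are in the appendices.

## II. Field Families and Their Representations

Let $\mathcal H$ be a Hilbert space, regarded as a real space, and let $\mathcal E\subset\mathcal H$ be compact. Following [1], a pair is *admissible* if the encoder $\Psi:\mathcal E\to\mathbb R^L$ is continuous and the decoder $\Phi_{\rm dec}:\mathbb R^L\to\mathcal H$ is Lipschitz. Its sensitivity is

$$\Gamma_{\rm dec}=\operatorname{Lip}(\Phi_{\rm dec})\,\operatorname{diam}\Psi(\mathcal E).$$

We write $\Gamma^\star_L(\mathcal E,\varepsilon)$ for the infimum of $\Gamma_{\rm dec}$ over admissible pairs with $\|x-\Phi_{\rm dec}(\Psi(x))\|\le\varepsilon$ for all $x\in\mathcal E$.

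Let $\mathcal M_d(\tau,V)$ be the class of smooth compact $d$-dimensional manifolds without boundary that lie in the closed unit ball of a Hilbert space, have reach at least $\tau$, and have volume at most $V$. The unit ball normalizes the fields, so that $\varepsilon$ is a relative error. Fixing $\tau$ while $V$ grows expresses the uniform regularity in electrical size considered in [1]. No constant below depends on the dimension of $\mathcal H$.

Finally, $N_r(S)$ is the least number of open balls of radius $r$ covering $S$.

## III. Sharp Limits on the Decoder Sensitivity

### A. An Upper Bound for Every Field Manifold

**Proposition 1 (Achievable sensitivity).** *Let $d\ge1$, $L\ge2d+1$, and $\tau,\varepsilon>0$. For every $V\ge2$ and every $\mathcal E\in\mathcal M_d(\tau,V)$,*

$$\Gamma^\star_L(\mathcal E,\varepsilon)\ \le\ C\,V^{1/(L-d+1)}(\log V)^{\kappa},\tag{2}$$

*where $C=C(d,L,\tau,\varepsilon)$ and $\kappa=\kappa(d)$, with $\kappa(1)=0$. If $L\ge4d+1$, the same holds with $\varepsilon=0$.*

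The exponent has a simple interpretation. Divide $\mathcal E$ into about $V$ cells and scatter their vertices in a latent ball of radius $R$. Each cell then occupies about $R^d$ unit cubes, and the requirement $VR^d\lesssim R^L$ gives the Gromov–Guth exponent.

On a manifold, the interiors of the stretched cells can be slid into a few selected cells. A selected cell may fill a large latent region, since the decoder need not distinguish its points. The other cells keep only $(d-1)$-dimensional pieces, and the requirement becomes $VR^{d-1}\lesssim R^L$.

For curves and $L\ge3$, (2) matches (1) up to a constant at each fixed small $\varepsilon$.

### B. A Matching Lower Bound

Counting balls does not use the continuity of the encoder. To use it, define

$$W_k(\mathcal E,r)=\min_{f}\ \max_{q\in\mathbb R^k}N_r\big(f^{-1}(q)\big),$$

where $f$ ranges over continuous maps $\mathcal E\to\mathbb R^k$.

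**Proposition 2 (Slicing bound).** *For every compact $\mathcal E$, every $0\le k<L$, and every $r>\varepsilon\ge0$,*

$$\Gamma^\star_L(\mathcal E,\varepsilon)\ \ge\ \frac{r-\varepsilon}{2}\Big(W_k(\mathcal E,r)^{1/(L-k)}-1\Big).\tag{3}$$

The case $k=0$, $r=2\varepsilon$ is the covering estimate behind (1). The case $k=d-1$ shows that the exponent in (2) cannot be lowered.

**Proposition 3 (Families of largest sensitivity).** *For each $d\ge2$ there are $\tau_d,c_d>0$ with the following property. For every sufficiently large $V$ there is a connected $\mathcal E\in\mathcal M_d(\tau_d,V)$ such that, for all $L\ge d$ and $0\le\varepsilon<1$,*

$$\Gamma^\star_L(\mathcal E,\varepsilon)\ \ge\ \frac{1-\varepsilon}{4}\Big(\big[c_d(1-\varepsilon)V\big]^{1/(L-d+1)}-1\Big).\tag{4}$$

The range of $\varepsilon$ is optimal, since the zero decoder has error at most one. These families consist of unit vectors in a space of dimension $O(V)$, so an array of $O(V)$ elements with orthonormal patterns can radiate them. Propositions 1 and 3 immediately give the growth law.

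**Corollary 1 (Optimal stability–dimension trade-off).** *For $d\ge2$, $L\ge2d+1$, $0<\tau\le\tau_d$, and $0<\varepsilon<1$,*

$$\sup_{\mathcal E\in\mathcal M_d(\tau,V)}\Gamma^\star_L(\mathcal E,\varepsilon)=V^{\frac1{L-d+1}+o(1)}\qquad(V\to\infty).$$

Thus, in the worst case, continuity of the encoder costs $d-1$ latent coordinates beyond those predicted by (1).

### C. Thick Embeddings of Manifolds

The construction also improves [6, Th. 2.1] when the complex is a manifold.

**Corollary 2 (Thick embeddings).** *Let $K$ be a triangulated closed $d$-manifold with $n$ top-dimensional simplices, at most $\Delta$ of them at each vertex. For $L\ge2d+1$, $K$ embeds in a ball of $\mathbb R^L$ of radius $C(L,\Delta)\,n^{1/(L-d+1)}(\log n)^\kappa$ so that disjoint simplices are at distance at least one.*

## IV. Conclusion

For $L\ge2d+1$, the least decoder sensitivity of a regular field manifold lies between $V^{1/L}$ and $V^{1/(L-d+1)+o(1)}$, and the larger exponent occurs. Three questions are not settled here: the logarithmic gap between (2) and (4), the achievable sensitivity for $L\le2d$, and the worst case at fixed topology, since the topology of the families in Proposition 3 varies with $V$. The encoders constructed below are admissible in the sense of [1], and no bound on their own Lipschitz constants is claimed.

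## Guide to the Appendices

Appendix A contains the main construction. Appendix B converts it into an encoder and a decoder. Appendix C proves the lower bounds and is independent of the other two. Each appendix begins with the sources of its arguments. The letters $c,C$ denote positive constants that may change from line to line and never depend on the size of the manifold.

## Appendix A. Maps of Small Load

The random piecewise linear map and its concentration estimate follow [6]. Collapsing a manifold along a dual spanning forest is classical; a measurable version appears in [12]. The new element is the transport in Step 4, whose cost is controlled by the following theorem.

*Low-stretch trees* [13]. Every connected graph with $n\ge2$ vertices has a spanning tree in which the distance between the endpoints of an edge, averaged over all edges of the graph, is $O(\log^3n)$.

A *facet* is a top-dimensional simplex. A map $f:K\to\mathbb R^L$ has *load* at most $A$ if every open unit ball meets $f(\sigma)$ for at most $A$ facets $\sigma$.

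**Lemma 1 (Small load in a small ball).** *Let $K$ be a triangulated closed $d$-manifold, $d\ge2$, with $n$ facets and at most $\Delta$ facets at each vertex. Let $L>d$ and $m=L-d+1$. There is a continuous $f:K\to\mathbb R^L$ with load at most $C\log^2n$ and*

$$\operatorname{diam}f(K)\le C(n\log^3n)^{1/m},\qquad C=C(L,\Delta).$$

*Proof.*

*Step 1: a tree of facets.* The dual graph joins facets that share a $(d-1)$-face. Choose a rooted low-stretch tree in each component, and call their union $T$. A node counts as its own ancestor.

For a vertex $z$ of $K$, let $T_z$ be the smallest subtree containing all facets at $z$, and let $t_z$ be its number of nodes. Since $K$ is a manifold, the facets at $z$ span a connected subgraph of the dual graph. Each dual edge belongs to $d$ such subgraphs. Hence

$$\sum_z t_z\le Cn\log^3n.\tag{5}$$

List the facets in depth-first preorder, one component after another, always visiting the largest child subtree last. At most $C\log n$ edges of $T$ leave any initial segment of this list. Indeed, such an edge joins an ancestor of the last listed node to an unlisted child. At each proper ancestor with an unlisted child, the search has entered a subtree of at most half the size.

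*Step 2: positions of the facets.* Give $\sigma$ the mass $\mu(\sigma)=\sum_{z\in\sigma}t_z$. Let $R$ be the least power of two with $R^m\ge\sum_\sigma\mu(\sigma)$. By (5), $R\le C(n\log^3n)^{1/m}$.

Enumerate $\{0,\dots,R-1\}^m$ recursively, so that each dyadic subcube is an interval. Assign to the facets, in their listed order, consecutive blocks of $\mu(\sigma)$ points. Let $p(\sigma)\in\mathbb R^m\times\{0\}\subset\mathbb R^L$ be the first point of the block. Every dyadic cube $Q$ with $w^m$ points then satisfies:

- **(P1)** At most $C\log n$ edges of $T$ have exactly one endpoint placed in $Q$.
- **(P2)** The facets placed in $Q$, except the last one, have total mass at most $w^m$.

For a face $F$, let $Q_F$ be the smallest dyadic cube containing $p(\sigma)$ for all facets $\sigma\supset F$, and let $w_F^m$ be its number of points. If $F'\subset F$, then $Q_F\subset Q_{F'}$.

Call a vertex $z$ *mobile* if $t_z<w_z$. For such $z$, minimality of $Q_z$ gives an edge of $T_z$ leaving a dyadic child of $Q_z$. Let $c_z$ be an endpoint of this edge. By (P1):

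- **(P3)** For each $Q$, at most $C\log n$ facets have the form $c_z$ with $Q_z=Q$.

All leaves of $T_z$ contain $z$, so $c_z$ is an ancestor of some facet $a_z\ni z$. The upward path $P_z$ from $a_z$ to $c_z$ has at most $t_z<R$ nodes.

*Step 3: a random map.* A top simplex of the barycentric subdivision is a flag $\phi=(F_0\supset\dots\supset F_d=z)$, where $F_j$ has codimension $j$. The dual cell $z^*$ is the union of the flags ending at $z$. Its boundary $\partial z^*$ is the union of their faces $\phi'=(F_0\supset\dots\supset F_{d-1})$. Draw each edge of $T$ in $K$ as two segments, joining the barycenters of its facets to that of their common face.

Define $g:K\to\mathbb R^L$ to be linear on each flag. It sends the barycenter of a facet $\sigma$ to $p(\sigma)$, and that of a face $F$ of codimension $j\ge1$ to

$$o_F+w_F(\Lambda e_j+\xi_F).$$

Here $o_F\in Q_F$ is fixed, $e_j$ is a coordinate vector, $\Lambda=\Lambda(L)$ is large, and the $\xi_F$ are independent and uniform in the unit ball. Thus $g(z^*)$ lies within $Cw_z$ of $Q_z$. Put $u=e_L$, which is orthogonal to $\mathbb R^m\times\{0\}$ because $d\ge2$.

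We call the following labeled sets *pieces*:

1. $g(z^*)$, for $z$ not mobile;
2. $g(\partial z^*)+iu$, for $z$ mobile and integers $0\le i<t_z$;
3. $g(e)+iu$, for edges $e$ of $T$ and integers $0\le i<R$.

We claim that, for some choice of the $\xi_F$,

$$\text{every ball of radius 4 meets at most }C\log^2n\text{ pieces.}\tag{6}$$

Fix a flag, and let $\eta_j$ be the vector from $p(F_0)$ to the image of the barycenter of $F_j$, divided by $w_{F_j}$. The $\eta_j$ are independent, uniform in unit balls, and within $\sqrt m+1$ of $\Lambda e_j$. For large $\Lambda$, therefore,

$$\operatorname{dist}\big(u,\operatorname{span}(\eta_1,\dots,\eta_d)\big)\ge\tfrac12.\tag{7}$$

Their joint density is at most $C$ times that of independent vectors uniform in a fixed ball about the origin. The span of such vectors is uniformly distributed. Hence, for every $q\in\mathbb R^L$ and $1\le j\le d$,

$$\Pr\big[\operatorname{dist}\big(q,\ p(F_0)+\operatorname{span}(\eta_1,\dots,\eta_j)\big)\le5\big]\le C\big(1+|q-p(F_0)|\big)^{j-L}.\tag{8}$$

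All pieces lie within $CR$ of the origin. Fix $q$ with $|q|\le CR$, let $\bar q$ be its projection on $\mathbb R^m$, and put $B=B(q,5)$. If $z$ is mobile, let $X_\phi$ count the $i<t_z$ for which $g(\phi')+iu$ meets $B$. Otherwise let $X_\phi$ be the indicator that $g(\phi)$ meets $B$. By (7), $X_\phi\le C$. With $\rho=1+|\bar q-p(F_0)|$, we also have

$$\mathbb E X_\phi\le C\,t_z\,\rho^{-m}.$$

For mobile $z$, this follows from (8) with $j=d-1$ at the points $q-iu$. For other $z$, we have $X_\phi=0$ unless $\rho\le Cw_z\le Ct_z$, and (8) with $j=d$ gives $C\rho^{1-m}\le Ct_z\rho^{-m}$.

The flags beginning at $\sigma$ thus contribute at most $C\min\{1,\mu(\sigma)\rho^{-m}\}$ in expectation. The facets with $2^l\le\rho<2^{l+1}$ are placed in at most $C$ dyadic cubes of side $\min(2^l,R)$. By (P2), they contribute at most $C$ in total. Hence $\mathbb E\sum_\phi X_\phi\le C\log n$.

Split the flags into $C$ classes so that flags in one class share no face $F_j$. Within a class the $X_\phi$ are bounded and independent. Chernoff's inequality and a union bound give $\sum_\phi X_\phi\le C\log n$ simultaneously for the $O(R^L)$ relevant points $q\in L^{-1/2}\mathbb Z^L$, with positive probability. This proves (6) for pieces of types 1 and 2.

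Type 3 needs no randomness. By (7), each edge $e$ contributes at most $C$ values of $i$. If it contributes and crosses the face $F$, then $Q_F$ is within $Cw_F$ of $\bar q$, and $e$ leaves a child of $Q_F$. There are at most $C\log n$ such cubes, so (P1) completes the proof of (6).

*Step 4: transport along the tree.* For each mobile $z$, mark a point $y_z\in\operatorname{int}z^*\cap\operatorname{int}a_z$. There is a retraction $z^*\setminus\{y_z\}\to\partial z^*$: move $y_z$ to $z$ by a homeomorphism supported in $\operatorname{int}z^*$, then project radially. Together with the identity on the other dual cells, these retractions define a continuous map $\pi$ on $K$ minus the marked points. It fixes $T$.

Call the relative interior of a $(d-1)$-face crossed by $T$ a *gate*. Let $\Omega$ be the open set formed by the facet interiors and the gates. For $y\in\Omega$, let $\operatorname{loc}(y)$ be the facet containing $y$, taking the parent if $y$ is on a gate. By continuity, there is an open set $O$, with $T\subset O\subset\Omega$ and containing no marked point, such that

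$$y\in O\ \Longrightarrow\ \operatorname{dist}\big(g(\pi y),g(e)\big)<1\text{ for some edge }e\text{ of }T\text{ at }\operatorname{loc}(y).\tag{9}$$

Process the mobile vertices in order of *nondecreasing depth of $c_z$*. When $z$ is processed, carry $y_z$ into $\operatorname{int}c_z$ by finitely many compactly supported homeomorphisms of three kinds:

- one supported in $\operatorname{int}z^*\cap\operatorname{int}a_z$, bringing $y_z$ into $O$ near the barycenter of $a_z$;
- homeomorphisms supported in $O\cap\operatorname{int}\sigma$, for $\sigma\in P_z$;
- pushes across the gates of $P_z$, each supported in a small ball in $O$ and moving points only in the normal direction, from child to parent.

Each can be chosen to fix the current positions of all other marked points. Those points lie off the gates, and deleting finitely many points does not disconnect a connected open set when $d\ge2$.

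Let $H$ be the composition of all these homeomorphisms. It has compact support in $\Omega$, and $H(y_z)\in\operatorname{int}c_z$.

Suppose $Hy\ne y$, and let $z$ be the first vertex whose processing moves $y$. Then

$$y\in O\cup(z^*\cap\operatorname{int}a_z),\qquad \operatorname{loc}(y),\ \operatorname{loc}(Hy)\in P_z,\tag{10}$$

and $\operatorname{loc}(Hy)$ is an ancestor of $\operatorname{loc}(y)$. Only the assertions about $Hy$ need proof. A move made for a vertex $z'$ either preserves the location of a point or replaces it by its parent in $P_{z'}$. For $z'=z$ or any later $z'$, that parent has depth at least that of $c_z$. The location therefore climbs along $P_z$ and never passes $c_z$.

*Step 5: the final map.* Choose small closed balls $D_z\subset\operatorname{int}z^*\cap\operatorname{int}a_z$ about $y_z$, with $H(D_z)\subset\operatorname{int}c_z$. Let $\tilde g=g\circ\pi$ outside their interiors. Extend $\tilde g$ continuously over $D_z$ with values in the convex hull of $g(\partial z^*)$.

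By a partition of unity, choose a continuous $\zeta:\Omega\to\mathbb R$ within $1$ of the depth of $\operatorname{loc}$. Put $h(y)=\zeta(y)-\zeta(Hy)$ on $\Omega$ and $h=0$ elsewhere. This function is continuous, because $H$ has compact support in $\Omega$. If $\operatorname{loc}(Hy)$ is $i$ steps above $\operatorname{loc}(y)$, then $|h(y)-i|\le2$, and $i<R$ by (10). Define

$$f(Hy)=\tilde g(y)+h(y)\,u.$$

Then $f$ is continuous and $\operatorname{diam}f(K)\le CR$.

Suppose $f(\sigma)$ meets $B(q,1)$. Choose $x=Hy\in\operatorname{int}\sigma$ with $f(x)\in B(q,1)$.

If $y\in D_z$, then $\sigma=c_z$. Since $t_z<w_z$, the point $q$ lies within $Cw_z$ of $Q_z$. At most $C\log n$ dyadic cubes have this property, so (P3) leaves at most $C\log^2n$ choices of $\sigma$.

If $y$ lies in no $D_z$, there are three cases.

- If $Hy=y$, then $f(x)$ lies in a piece of type 1, or of type 2 with $i=0$, belonging to a vertex of $\sigma$.
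- If $Hy\neq y$ and $y\in O$, then by (9), $f(x)$ is within $3$ of a piece $g(e)+iu$. The facet $\sigma$ is the $i$th ancestor of an endpoint of $e$.
- If $Hy\ne y$ and $y\notin O$, then by (10), $f(x)$ is within $2$ of a piece $g(\partial z^*)+iu$. The facet $\sigma$ is the $i$th ancestor of $a_z$.

In each case a piece meets $B(q,4)$, and its label determines $\sigma$ up to $C$ choices. By (6), the load is at most $C\log^2n$. ∎

## Appendix B. Proofs of Proposition 1 and Corollary 2

The next lemma adapts the quantitative general-position argument of [6] to partitions of unity. We use two classical facts. Every finite open cover of a compact $d$-dimensional polyhedron has a subordinate partition of unity with at most $d+1$ nonzero terms at each point. By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^L$ to $\mathcal H$ extends to $\mathbb R^L$ with the same constant.

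**Lemma 2 (From load to sensitivity).** *Let a subset $\mathcal E$ of the unit ball be triangulated by a finite pure $d$-dimensional complex $K$, and let $f:K\to\mathbb R^L$ be continuous with load at most $A$. Assume one of the following:*

*(a) $L\ge2d+1$, and every facet has diameter at most $\varepsilon$ in $\mathcal H$;*

*(b) $L\ge4d+1$, $\varepsilon=0$, and the map $K\to\mathcal E$ is $\lambda$-Lipschitz on each facet, taken as a standard simplex.*

*Then $\Gamma^\star_L(\mathcal E,\varepsilon)\le CA^{(4d+1)^2}(1+\operatorname{diam}f(K))$, where $C$ depends only on $L$ and, in (b), on $\lambda$.*

*Proof.*

*Step 1: sparse weights.* Identify $K$ with $\mathcal E$. Consider the pairs $y=(v,q)$, with $v$ a vertex and $q\in L^{-1/2}\mathbb Z^L$, for which

$$U_y=\{\text{open star of }v\}\cap f^{-1}(B(q,1))$$

is nonempty. These sets cover $K$, and each $q$ occurs in at most $(d+1)A$ pairs. We choose a partition of unity $(a_y)$, with $a_y=0$ off $U_y$, having at most $s$ nonzero terms at each point.

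In case (a), take any such partition with $s=d+1$.

In case (b), let $\alpha_v(x)$ be the barycentric coordinates. Let $(\beta_q)$ be a partition of unity subordinate to the sets $f^{-1}(B(q,1))$, with at most $d+1$ nonzero terms. Using fixed orders, cut $[0,1]$ into consecutive intervals of lengths $\alpha_v(x)$, and again into intervals of lengths $\beta_q(x)$. Let $a_{(v,q)}(x)$ be the length of the intersection of the corresponding intervals. Then $s=2d+1$ works, and $\sum_qa_{(v,q)}=\alpha_v$.

In both cases $2s-1\le L$.

*Step 2: the encoder.* Choose points $g_y\in B(q,1)$ one at a time. Require $g_y$ to be at distance at least $\theta=cA^{1-2s}$ from the affine hull of any $2s-1$ or fewer earlier points $g_{(v',q')}$ with $|q'-q|\le7$. There are at most $CA^{2s-1}$ such hulls, each contained in a hyperplane. Their $\theta$-neighborhoods therefore do not cover the ball when $c$ is small.

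Set $\Psi(x)=\sum_ya_y(x)g_y$, so that $|\Psi-f|\le2$. We claim that

$$\|a(x)-a(x')\|_1\le C\theta^{1-2s}\,|\Psi(x)-\Psi(x')|.\tag{11}$$

This is immediate if $|\Psi(x)-\Psi(x')|>1$. Otherwise the lattice points active at $x$ or $x'$ are within $7$ of each other. There are at most $2s$ active points $g_y$. They form a set of diameter at most $9$, and each is $\theta$-far from the affine hull of the earlier ones.

The matrix of their differences from the first point thus has singular values at most $C$, with product at least $\theta^{2s-1}$. Its least singular value is at least $c\theta^{2s-1}$. Since the entries of $a(x)-a(x')$ sum to zero, (11) follows.

*Step 3: the decoder.* In case (a), decode $\Psi(x)$ as $\sum a_{(v,q)}(x)\,v\in\mathcal H$. Every active $v$ shares a facet with $x$, so the error is at most $\varepsilon$. By (11) and $\|v\|\le1$, this map is well defined and $CA^{(2s-1)^2}$-Lipschitz.

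In case (b), decode $\Psi(x)$ as $x$. The same Lipschitz bound follows from

$$\|x-x'\|\le C\|\alpha(x)-\alpha(x')\|_1\le C\|a(x)-a(x')\|_1.$$

The first inequality is clear if $\alpha(x)$ and $\alpha(x')$ have disjoint supports. Otherwise, normalize their coordinatewise minimum to have sum one. The resulting point shares a facet with each of $x,x'$, and is within $\|\alpha(x)-\alpha(x')\|_1$ of each in barycentric coordinates.

In both cases, extend the decoder by Kirszbraun's theorem. ∎

*Proof of Proposition 1.* The reach bounds the second fundamental form by $1/\tau$. By the Gauss equation, the sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$. Closed geodesics have curvature at most $1/\tau$ in $\mathcal H$, hence length at least $2\pi\tau$. Klingenberg's lemma gives injectivity radius at least $\pi\tau$.

A closed Riemannian manifold with such bounds has a triangulation that is bilipschitz for the standard simplicial metric, with a constant depending only on the dimension and the bounds [14], [15]. Volume comparison then gives $n\le CV$ facets and at most $C$ facets at each vertex. Applying the same theorem to a large constant multiple of the metric makes the facets smaller than a given $\varepsilon>0$, with $C$ now depending on $\varepsilon$.

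For $d\ge2$, Lemmas 1 and 2 give (2) with $\kappa=2(4d+1)^2+1$.

For $d=1$, $K$ is a union of cycles with $n$ unit edges. Fold each cycle in half onto an interval, and place these intervals end to end in $[0,n]$. Compose with a unit-speed lattice path that visits each point of a cubic grid of side $\lceil(n+1)^{1/L}\rceil$ once. The load is bounded, so Lemma 2 gives (2) with $\kappa=0$. ∎

*Proof of Corollary 2.* Realize $K$ linearly with orthonormal vertices. Disjoint simplices are then at distance at least $4\varepsilon$, where $\varepsilon=\frac14\sqrt{2/(d+1)}$. After a bounded number of barycentric subdivisions, all facets have diameter at most $\varepsilon$.

Apply Lemma 2(a) to the map of Lemma 1, or to the map above if $d=1$. Rescale the latent space so that the decoder has Lipschitz constant $\varepsilon$. The codes of disjoint original simplices are then at least $2$ apart. Since $L\ge2d+1$, general position gives an embedding within $1/2$ of the encoder. ∎

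## Appendix C. Proofs of Propositions 2 and 3

The slicing argument goes back to [4], [6]. Lemma 3 combines Thom's realization theorem with the eigenvalue argument known as Lieberman's trick. Lemma 4 is a chain-level form of Gromov's overlap argument [16], as presented in [17].

*Proof of Proposition 2.* Take an admissible pair with error at most $\varepsilon$. If the decoder is constant, then $W_k\le1$. Otherwise, rescale so that $\operatorname{Lip}(\Phi_{\rm dec})=1$, and let $f$ consist of the first $k$ coordinates of $\Psi$.

The codes of a fiber of $f$ lie in an $(L-k)$-plane and have diameter at most $\Gamma_{\rm dec}$. A maximal subset with mutual distances at least $r-\varepsilon$ has at most $(1+2\Gamma_{\rm dec}/(r-\varepsilon))^{L-k}$ points. The open $r$-balls about their decoded fields cover the fiber. Rearranging gives (3). ∎

From now on $k=d-1\ge1$, all coefficients are rational, and $|\alpha|$ is the number of simplices in the support of a cochain $\alpha$. Let $\mathcal B$ be the affine building of $\mathrm{PGL}_{k+3}(\mathbb Q_p)$, for a fixed prime $p$ that is large in terms of $k$.

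We use the cosystolic expansion theorem of Evra and Kaufman [18], extended to arbitrary coefficient groups by Kaufman and Mass [19, Th. 1.8]. For its application to all finite quotients of buildings, see [20, Sec. 9.2] and [21, Th. 2.11]. Since the degrees are bounded, it takes the following unweighted form.

*Cosystolic expansion.* There is $b$ such that every finite simplicial complex $X$ covered by $\mathcal B$, with $n$ vertices, satisfies:

- **(E1)** For $1\le i\le k$, every $i$-coboundary $\alpha$ equals $\delta\beta$ for some $\beta$ with $|\beta|\le b|\alpha|$.
- **(E2)** For $0\le i<k$, every $i$-cocycle with $|\alpha|<n/b$ is a coboundary, and is zero if $i=0$.

Let $G$ be a cocompact lattice in $\mathrm{PGL}_{k+3}(\mathbb Q_p)$ [22]. It is an infinite, finitely generated linear group in characteristic zero. By the theorems of Selberg and Platonov [23, Ch. 4], after passing to a finite-index subgroup it is torsion-free and residually a finite $\ell$-group, for some prime $\ell$. By residual finiteness we may also assume that $\mathcal B\to\mathcal B/G$ is a covering of simplicial complexes.

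The group $G$ has arbitrarily large finite $\ell$-group quotients, and hence a subgroup $G_j$ of index $\ell^j$ for every $j$. Let $F$ be the chain complex of the $k$-skeleton of $\mathcal B$. It consists of finitely generated free $\mathbb QG$-modules.

**Lemma 3 (A manifold carrying the skeleton).** *There are a closed connected smooth $d$-manifold $M$, a connected regular cover $\widehat M\to M$ with deck group $G$, and a $G$-equivariant chain map $s:F\to C_*(\widehat M)$ that sends each vertex to a chain with coefficient sum one.*

*Proof.* Put $F^\vee_i=\operatorname{Hom}_G(F_{d-i},\mathbb QG)$. For every complex $C$ of $\mathbb QG$-modules, $H_d(F^\vee\otimes_GC)$ is naturally the space $[F,C]$ of equivariant chain maps modulo homotopy.

Let $\mathsf D$ be the simplicial $\mathbb QG$-module corresponding to $F^\vee$ under the Dold–Kan equivalence. Its realization is connected, because $F^\vee_0=0$; this is where $d>k$ is used. Evaluation of formal sums, $\mathbb Q[\mathsf D]\to\mathsf D$, gives an equivariant surjection of complexes

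$$\mathrm{ev}:C_*(\mathsf D)\to F^\vee.$$

On homology it is a left inverse of the Hurewicz map. Let $Z$ be its kernel.

By the Milnor–Moore theorem [24], the rational homology of the connected commutative H-space $|\mathsf D|$ is the free graded-commutative algebra on its rational homotopy groups. The doubling map $\mathsf m$ of $\mathsf D$ acts by $2^i$ on the $i$th symmetric power, and by $2$ on $F^\vee$. It commutes with $\mathrm{ev}$ and with $G$.

It follows that $H_*(Z)$ is the sum of the powers with $i\ne1$. So $\mathsf m-2$ is a quasi-isomorphism of $Z$. It is also one of $Z\otimes_GC_*(\mathcal B)$, since the simplicial complex $C_*(\mathcal B)$ is bounded and free. But $\mathsf m-2$ vanishes on $F^\vee\otimes_GC_*(\mathcal B)$. The connecting homomorphism is therefore zero, and

$$H_d\big(C_*(\mathsf D)\otimes_GC_*(\mathcal B)\big)\to[F,C_*(\mathcal B)]\quad\text{is onto.}\tag{12}$$

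For each free $G$-complex $Y$, the Eilenberg–Zilber theorem and $\mathrm{ev}$ give a map, natural in $Y$,

$$\Theta_Y:H_d\big((|\mathsf D|\times Y)/G\big)\to[F,C_*(Y)].$$

By (12), there is a class $\omega$ for which $\Theta_{\mathcal B}(\omega)$ is the inclusion.

Thom's theorem [25] states that a nonzero multiple of any rational homology class is the image of the fundamental class of a closed oriented smooth manifold. Let $M\to(|\mathsf D|\times\mathcal B)/G$ represent $a\omega$, with $a\neq0$. Connected sums make $M$ connected. Further connected sums with copies of $S^1\times S^{d-1}$, mapped through loops, make $\pi_1M\to G$ onto. Neither operation changes the class.

Lift this map to an equivariant map $(\psi_1,\psi_2):\widehat M\to|\mathsf D|\times\mathcal B$. The map $(\psi_1,\mathrm{id})$ descends to $M\to(|\mathsf D|\times\widehat M)/G$. Apply $\Theta_{\widehat M}$ to the image of $[M]/a$, and let $s$ represent the result. By naturality, $\psi_{2*}s$ is homotopic to the inclusion. Hence $s$ preserves coefficient sums in degree zero. ∎

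Triangulate $M$. By the equivalence of singular and simplicial chains, we may take $s$ to have simplicial values. It descends to the quotients $X_j=\mathcal B/G_j$ and $M_j=\widehat M/G_j$. For a simplex $\sigma$ of $X_j$ of dimension at most $k$, let $S_\sigma\subset M_j$ be the support of $s(\sigma)$.

**Lemma 4 (A large fiber).** *Every continuous $f:M_j\to\mathbb R^k$ has a fiber meeting $S_\sigma$ for at least $c\ell^j$ simplices $\sigma$.*

*Proof.* Suppose each fiber meets at most $w$ of these sets. Take a cube $Q\supset f(M_j)$ with a fine triangulation whose degree is bounded in terms of $k$. Composing $s$ with subdivision and a simplicial approximation of $f$ gives a chain map $\varphi:C_{\le k}(X_j)\to C_*(Q)$ with $\varphi^*1=1$.

The sets $f(S_\sigma)$ are compact and finite in number. For a sufficiently fine mesh, therefore, $|\varphi^*1_\gamma|\le w$ for the indicator cochain $1_\gamma$ of every simplex $\gamma$ of $Q$.

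Assume $w<c\ell^j$ with $c$ small. By descending induction on $i$, we construct linear maps $h:C^i(Q)\to C^{i-1}(X_j)$, where $C^{-1}=0$, such that

$$\varphi^*=\delta h+h\delta,\qquad|h1_\gamma|\le Cw.$$

For $i=k$, the cochain $1_\gamma$ is a coboundary, since $H^k(Q)=0$. So is $\varphi^*1_\gamma$, and (E1) provides $h1_\gamma$.

For $i<k$, put $\alpha=\varphi^*1_\gamma-h\delta1_\gamma$. The induction hypothesis gives $\delta\alpha=h\delta\delta1_\gamma=0$ and $|\alpha|\le Cw$. Since $X_j$ has at least $\ell^j$ vertices, (E2) applies. If $i>0$, (E1) provides a primitive $h1_\gamma$ of size at most $Cw$. If $i=0$, then $\alpha=0$, as required.

It follows that $1=\varphi^*1=h\delta1=0$, a contradiction. ∎

*Proof of Proposition 3.*

*Step 1: the fields.* Fix a Riemannian metric on $M$ and a smooth embedding $\iota$ of $M$ in a Euclidean unit sphere. Cover $M$ by finitely many small strongly convex balls. Choose smooth nonnegative functions, compactly supported in these balls, whose squares sum to one.

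Let $U$ run over the lifts of the balls to $M_j$, with lifted functions $\chi_U$. Writing $\bar x$ for the image of $x$ in $M$, define

$$\Phi(x)=\big(\chi_U(x)\,\iota(\bar x)\big)_U,\qquad\mathcal E_j=\Phi(M_j).$$

Then $\|\Phi(x)\|=1$, and the first two derivatives of $\Phi$ are bounded independently of $j$.

If no $U$ contains both $x$ and $y$, their fields are orthogonal. Otherwise $\operatorname{dist}(x,y)=\operatorname{dist}(\bar x,\bar y)$ and $\langle\Phi(x),\Phi(y)\rangle\le\max\{0,\langle\iota(\bar x),\iota(\bar y)\rangle\}$. In both cases,

$$\|\Phi(x)-\Phi(y)\|\ge c\min\{1,\operatorname{dist}(x,y)\}.$$

So $\Phi$ is an embedding, and $\mathrm{Vol}_d(\mathcal E_j)\le C_0\ell^j$ for a constant $C_0$. By Taylor's formula, the component of $\Phi(y)-\Phi(x)$ normal to $\mathcal E_j$ at $\Phi(x)$ has norm at most

$$C\min\{1,\operatorname{dist}(x,y)^2\}\le C\|\Phi(y)-\Phi(x)\|^2.$$

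By Federer's characterization of reach [26, Th. 4.18], $\mathcal E_j$ has reach at least some $\tau_d>0$ independent of $j$.

*Step 2: a ball meets few supports.* Let $r<1$. If a ball of radius $r$ contains $J$ orthonormal vectors, their mean squared distance from its center is at least $1-1/J$. Hence $J\le(1-r^2)^{-1}$.

In the preimage of the ball, choose a maximal set of points no two of which lie in a common $U$. It has at most $(1-r^2)^{-1}$ points, so the preimage is covered by $C/(1-r^2)$ sets $U$. Each $U$ meets at most $C$ supports $S_\sigma$, because $s$ is equivariant and $\mathcal B$ has finitely many orbits of simplices. Lemma 4 now gives

$$W_{d-1}(\mathcal E_j,r)\ge c\,(1-r^2)\,\ell^j.$$

*Step 3: conclusion.* Given $V\ge C_0$, take the largest $j$ with $C_0\ell^j\le V$. Then $\mathcal E_j\in\mathcal M_d(\tau_d,V)$ and $\ell^j\ge cV$. Proposition 2 with $k=d-1$ and $r=(1+\varepsilon)/2$ gives (4). ∎
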